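# Unbounded Multiplicative Updates and Unattained Optima in Nonnegative Matrix Factorization with Missing Entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative updates for nonnegative matrix factorization are commonly kept bounded by a small lower bound $\epsilon$ on the variables. We show that, when entries are missing, this device can conceal the absence of any optimal solution. For every rank $r\ge2$, each of eight standard error functions, and every observation pattern having an $(r+1)\times(r+1)$ submatrix with exactly one missing entry, there is a nonempty open set of positive data with no best factorization. If the pattern is sufficiently dense, there is such a set on which the unmodified updates send a predicted entry to infinity from every positive start with nearly optimal error. With a single missing entry, the modified updates then predict a value of exact order $\epsilon^{-2}$. We also consider Euclidean distance with many independent rows from a nondegenerate distribution with a compactly supported density. If one of its optimal basis vectors has at least $r$ zeros, every sufficiently small positive rate of missing entries almost surely destroys the existence of a solution.**

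## I. Introduction

Given a nonnegative $m\times n$ matrix $X$, nonnegative matrix factorization (NMF) seeks $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$ that minimize an error between $X$ and $WH$. Its best known algorithms are the multiplicative updates of Lee and Seung [1], which Yang and Oja [2] extended to many error functions. Gillis and Glineur [3] modified the updates so that no variable falls below a constant $\epsilon>0$. Katayama, Takahashi and Takeuchi [4], concerned that some variables might diverge while others vanish, showed that eight modified updates are bounded. Their bounds grow like $1/\epsilon$. Convergence to the set of stationary points was later established with this modification [5], [6] and with regularization [7].

Behind these results lies the question of whether divergence is a real phenomenon of NMF or only a matter of scaling. For complete data and a coercive error function it is only a matter of scaling. The product $WH$ stays bounded under any descent method, and an optimal solution exists. Nonnegativity guarantees existence even for tensors [8].

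NMF is also used to predict missing entries, with the same updates restricted to the observed ones [9]. Here less is known. Gillis and Glineur [10] observed that $\left(\begin{smallmatrix}1&?\\0&1\end{smallmatrix}\right)$ has no best rank-one approximation, and Razin and Cohen [11] used such a matrix to make gradient flow diverge. This example is exceptional: an exact solution exists as soon as the zero is replaced by a positive number. Over the complex numbers, completion problems have best approximations for almost all data [12]. Failure on a set of positive volume is known for real tensors without sign constraints [13].

The purpose of this paper is to show that NMF with missing entries fails in this robust way, and that the multiplicative updates follow the failure. For $r\ge2$ and the eight error functions of [4], Theorem 1 gives an open set of positive data with no optimal solution whenever one missing entry is determined by a minor. Theorem 2 shows, for sufficiently dense patterns and nearly optimal starts, that the predictions diverge if $\epsilon=0$ and are governed by $\epsilon$ otherwise. With one missing entry, both factors of one component reach the order $1/\epsilon$ of [4], so no rescaling helps. Theorem 3 treats Euclidean distance with many random rows and a small rate of missing entries. Under a nondegeneracy assumption, and apart from a borderline case, it decides whether a solution exists.

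## II. Multiplicative Updates with Missing Entries

Let $\Omega$ be the set of observed positions. In Sections II–IV, every row and column contains an observed entry. We write $Y=WH$, and denote by $x$ and $y$ the restrictions of $X$ and $Y$ to $\Omega$. The data $x$ are positive. The problem is

$$\text{Minimize }\ D(x,y)=\sum_{(i,j)\in\Omega}d(X_{ij},Y_{ij})\quad\text{subject to }\ W\ge0,\ H\ge0. \tag{1}$$

Its infimum is $D_*$, and the set of all feasible $y$ is $\mathcal M$. We call the matrix $(W_{ik}H_{kj})_{ij}$ the $k$-th component. The letters $c$ and $K$ denote positive constants that may change from line to line.

The error functions are defined, for scalars $x,y>0$, by $d(x,x)=0$ and $y\,\partial_yd=A-B$, with $A$ and $B$ as in Table I. The eighth is Dual I-divergence, $d=y\ln(y/x)-y+x$. The value at $y=0$ is the limit, which may be infinite. In every case

$$d\text{ is smooth},\qquad \operatorname{sign}\partial_yd=\operatorname{sign}(y-x),\qquad \partial_y^2d(x,x)>0. \tag{2}$$

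TABLE I. ERROR FUNCTIONS, WITH THE PARAMETERS USED IN [2], [4].

| Objective | $A$ | $B$ | $p$ | $q$ |
|---|---|---|---|---|
| Euclidean distance | $2y^2$ | $2xy$ | $2$ | $1$ |
| I-divergence | $y$ | $x$ | $1$ | $0$ |
| Itakura-Saito divergence | $1$ | $x/y$ | $1$ | $-1$ |
| $\alpha$-divergence, $\alpha>0$ | $y/\alpha$ | $x^\alpha y^{1-\alpha}/\alpha$ | $1$ | $1-\alpha$ |
| $\alpha$-divergence, $\alpha<0$ | $-x^\alpha y^{1-\alpha}/\alpha$ | $-y/\alpha$ | $1-\alpha$ | $1$ |
| $\beta$-divergence | $y^{\beta+1}$ | $xy^\beta$ | $\max(1,\beta+1)$ | $\min(1,\beta)$ |
| Log-Quad cost | $2y^2+y$ | $2xy+x$ | $2$ | $0$ |
| $\alpha\beta$-Bregman, $\alpha\ge1$, $0<\beta<1$ | $\alpha(\alpha-1)y^\alpha+\beta(1-\beta)y^\beta$ | $xA/y$ | $\alpha$ | $\beta-1$ |

We recall the derivation of the updates in [2]. Put

$$\gamma(x,y,\rho)=A\frac{\rho^p-1}{p}-B\frac{\rho^q-1}{q},$$

where the last fraction means $\ln\rho$ if $q=0$. For Dual I-divergence put $\gamma=d(x,\rho y)-d(x,y)$. Since $(\rho^a-1)/a$ is nondecreasing in $a$, we always have $d(x,\rho y)-d(x,y)\le\gamma$, with equality at $\rho=1$. Moreover $\partial_\rho^2\gamma>0$, and $\gamma$ is minimized at $\rho=(x/y)^\eta$ for a constant $\eta\in(0,1]$.

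By Jensen's inequality, multiplying each $W_{ik}$ by $\rho_{ik}$ changes $D$ by at most $\sum_{i,k}g_{ik}(\rho_{ik})$, where

$$g_{ik}(\rho)=\sum_{j:(i,j)\in\Omega}\frac{W_{ik}H_{kj}}{Y_{ij}}\,\gamma(X_{ij},Y_{ij},\rho).$$

The update is

$$W_{ik}^{\rm new}=\max\bigl(\epsilon,\ W_{ik}\arg\min g_{ik}\bigr), \tag{3}$$

and it alternates with the corresponding update of $H$. All initial entries are positive and at least $\epsilon$. The case $\epsilon=0$ is the unmodified update. For complete data, (3) gives the eight rules treated in [4]. Since (3) minimizes $g_{ik}$ over $\rho\ge\epsilon/W_{ik}$, the error never increases.

The argument of [4] survives missing entries. For $\epsilon>0$,

$$W_{ik}\arg\min g_{ik}\le W_{ik}\max_{j:(i,j)\in\Omega}(X_{ij}/Y_{ij})^\eta\le W_{ik}^{1-\eta}(\|x\|_\infty/\epsilon)^\eta,$$

so no variable exceeds the larger of its initial value and $\|x\|_\infty/\epsilon$. We also need the following lemma, whose second part is the analogue of the convergence theorem in [5].

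*Lemma 1:* Suppose that $y$ stays in a compact subset of $(0,\infty)^\Omega$ after every update of $W$ or $H$. If $\epsilon=0$, then all $W_{ik}\,\partial D/\partial W_{ik}$ and $H_{kj}\,\partial D/\partial H_{kj}$ tend to zero. If $\epsilon>0$, then every limit point is stationary: each partial derivative of $D$ is nonnegative, and is zero unless its variable equals $\epsilon$.

*Proof:* Let $\omega_{ik}=\sum_{j:(i,j)\in\Omega}W_{ik}H_{kj}/Y_{ij}\le n$. The ratios $\rho_{ik}=W_{ik}^{\rm new}/W_{ik}$ lie in a fixed compact interval of $(0,\infty)$ containing $1$, on which $c\omega_{ik}\le g_{ik}''\le K\omega_{ik}$. Hence $D$ decreases by at least $c\sum\omega_{ik}(\rho_{ik}-1)^2$, and $\omega_{ik}|\rho_{ik}-1|\to0$. It follows that

$$g_{ik}'(\rho_{ik})-W_{ik}\,\partial D/\partial W_{ik}=g'_{ik}(\rho_{ik})-g'_{ik}(1)\to0,$$

and that the change of each observed entry of each component tends to zero. The same holds for $H$.

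If $\epsilon=0$, then $g'_{ik}(\rho_{ik})=0$. The quantities in the statement are uniformly continuous functions of the observed entries of the components, so they tend to zero along all half-steps. If $\epsilon>0$, then $\omega_{ik}\ge c\epsilon^2$, so $\rho_{ik}\to1$. We pass to the limit in $g'_{ik}(\rho_{ik})\ge0$, where equality holds unless $W_{ik}^{\rm new}=\epsilon$. ■

## III. Nonexistence of Optimal Solutions

From now on $r\ge2$. If $Y$ has rank at most $r$, and $I$ and $J$ are sets of $r$ rows and $r$ columns, then

$$Y_{ij}\det Y_{IJ}=Y_{iJ}\operatorname{adj}(Y_{IJ})\,Y_{Ij}. \tag{4}$$

This is the basic identity of algebraic matrix completion [14]. For nonnegative $Y$ it also restricts the sign of $\det Y_{IJ}$. Consider Euclidean distance, $r=2$ and

$$X=\begin{pmatrix}?&2&1\\2&0.99&1.01\\1&1.01&0.99\end{pmatrix}.$$

The error of $(0,1,1)^T(0,1,1)+(1/\tau,2,1)^T(1,2\tau,\tau)$ tends to $0.02^2$ as $\tau\downarrow0$. If some $Y=WH$ had error at most $0.02^2$, the right-hand side of (4) for the missing entry would be positive. The lower right block of $Y$ would then have positive determinant. But that block of $X$ has negative determinant and smallest singular value $0.02$, so the error would exceed $0.02^2$. Thus no optimal solution exists. The exact real completion is $-22.75$, and nonnegativity replaces it by $+\infty$.

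We extend this to open sets of data for every pattern satisfying one of the following conditions. A pattern is called completable if every entry of a generic matrix of rank $r$ is a rational function of the observed entries.

**(A)** Some $(r+1)\times(r+1)$ submatrix has exactly one missing entry $(i_0,j_0)$.

**(B)** Some row $i_0$ has at least $r$ observed and at least $r$ missing entries. Each column observed in this row has at least $r$ other observed entries. Deleting this row and these columns leaves a completable pattern.

Condition (B) does not require a fully observed block. Under (B), let $(i_0,j_0)$ be any missing position in row $i_0$. In both cases, let $\mathcal B$ be the set of limits of $y$ along sequences of feasible pairs with $Y_{i_0j_0}\to\infty$. It is a semialgebraic subset of the closure $\overline{\mathcal M}$.

The following construction will be used repeatedly. Let $R\times C$ be a block of missing positions. For positive $u\in\mathbb R^m$ and $v\in\mathbb R^n$, put

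$$u_i(\tau)=\begin{cases}u_i/\tau,&i\in R\\u_i,&i\notin R,\end{cases}\qquad v_j(\tau)=\begin{cases}v_j,&j\in C\\\tau v_j,&j\notin C.\end{cases} \tag{5}$$

The product $u_iv_j$ is divided by $\tau$ on $R\times C$, multiplied by $\tau$ on $R^c\times C^c$, and unchanged elsewhere.

Let $L$ be a product of positive $m\times(r-1)$ and $(r-1)\times n$ matrices, and choose these matrices, $u$ and $v$ generically. As $\tau\downarrow0$, the entries of $L+u(\tau)v(\tau)^T$ outside $R\times C$ converge to positive numbers $\bar Y_{ij}$. They define a point $\bar y\in\overline{\mathcal M}$.

For $I\subset R^c$ and $J\subset C^c$ of size $r$, the matrix $\bar Y_{IJ}=L_{IJ}$ has rank $r-1$. Its adjugate is $\xi\zeta^T\ne0$, where $L_{iJ}\xi=0$ and $\zeta^TL_{Ij}=0$ for all $i$ and $j$. Therefore

$$\bar Y_{iJ}\operatorname{adj}(\bar Y_{IJ})\,\bar Y_{Ij}=u_iv_j(v_J^T\xi)(\zeta^Tu_I)\ne0\qquad\text{for }(i,j)\in R\times C. \tag{6}$$

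*Lemma 2:* Under (A) or (B), there are polynomials $P$ and $Q$ such that

$$Q(y)\,Y_{i_0j_0}=P(y) \tag{7}$$

for all $Y$ of rank at most $r$, and $P$ is nonzero at some positive point of $\mathcal B$.

*Proof:* Under (A), take $R=\{i_0\}$ and $C=\{j_0\}$, and apply (4) and (6) to the given submatrix.

Under (B), take $R=\{i_0\}$ and let $C$ be the set of columns missing in this row. The restriction of $\bar Y$ to $R^c\times C$ is generic of rank $r$. Hence the entries of $Y$ in this block are rational functions of $y$ whose denominators do not vanish at $\bar y$. The same then holds on $R^c\times C^c$: for $j\notin C$, apply (4) with $r$ rows of $R^c$ observed in column $j$ and with $r$ columns of $C$. Now write (4) for $(i_0,j_0)$ with any $I\subset R^c$ and $J\subset C^c$, and clear denominators. By (6), $P(\bar y)\ne0$. ■

The main difficulty is that a general pattern admits many factorizations, whose entries can diverge at unrelated rates. The next lemma controls all of them by an augmenting path argument.

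*Lemma 3:* Let $\varphi$ be a polynomial vanishing at all positive points of $\mathcal B$. Then $|\varphi(y)|\,Y_{i_0j_0}$ is bounded on every set of feasible pairs on which $y$ is bounded.

*Proof:* By continuity we may assume that $W$ and $H$ are positive. Choose a component $wh^T$ with $w_{i_0}h_{j_0}\ge Y_{i_0j_0}/r$, and let $T>0$ be the sum of the others. Expand

$$\psi(u,v)=\varphi\bigl((uv^T+T)_\Omega\bigr)$$

into monomials in $u$ and $v$, collecting like terms. The coefficients are polynomials in $T_\Omega$, so they are bounded. Each monomial can be written as $\prod_{(i,j)\in E}u_iv_j$ for a multiset $E$ of observed positions.

Fix a monomial with a nonzero coefficient, and such an $E$. Let $R$ be the smallest set of rows that contains $i_0$ and has the following property: if $(i,j)\in E$ and column $j$ is observed in some row of $R$, then $i\in R$. Let $C$ be the set of columns observed in no row of $R$. Then $E$ does not meet $R^c\times C^c$.

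Suppose $j_0\in C$. For all positive $u$ and $v$, the vector $(u(\tau)v(\tau)^T+T)_\Omega$ converges to a positive point of $\mathcal B$. Substitution (5) multiplies every monomial of $\psi$ by a nonnegative power of $\tau$. Hence the sum of the terms that it leaves unchanged vanishes identically, and each of their coefficients is zero. Our monomial is one of them, which is a contradiction.

Thus $j_0\notin C$. By the definition of $R$, there are distinct rows $i_0,\dots,i_s$ and columns $j_1,\dots,j_s$ with $(i_{a-1},j_a)\in\Omega$, $(i_a,j_a)\in E$ and $(i_s,j_0)\in\Omega$. We have

$$w_{i_0}h_{j_0}\prod_{a=1}^sw_{i_a}h_{j_a}=w_{i_s}h_{j_0}\prod_{a=1}^sw_{i_{a-1}}h_{j_a}.$$

So $w_{i_0}h_{j_0}$ times the monomial, evaluated at $(w,h)$, is a product of at most $\deg\varphi+1$ observed entries of $wh^T$. These entries are bounded. Summing over the monomials proves the lemma. ■

We next construct data that press $y$ against the set $Q=0$.

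*Lemma 4:* Let $y^*\in\overline{\mathcal M}$ be positive. Let $Q$ be a polynomial with $Q(y^*)=0$ and $Q\ge0$ on $\mathcal M$ near $y^*$, and let $\kappa>0$. Then there are $t,\delta>0$, an arbitrarily small $\sigma>0$ and a nonempty open set $\mathcal X$ of positive data such that, for every $x\in\mathcal X$,

1) every $y\in\mathcal M$ with $D(x,y)<D_*+\delta$ satisfies $\|y-y^*\|<\sigma$;

2) $\|\nabla_yD(x,y)-t\nabla Q(y)\|\le t/(2\kappa)$ whenever $\|y-y^*\|\le2\sigma$.

*Proof:* By (2), the mixed derivative $\partial_x\partial_yd=-\partial_y^2d$ is nonzero on the diagonal. The implicit function theorem gives data $x(t)\to y^*$ as $t\to0$ with $\nabla_yD(x(t),y^*)=t\nabla Q(y^*)$.

Fix a small ball $U$ about $y^*$. For small $t>0$, the function $D(x(t),\cdot)-tQ$ is strongly convex on $U$ and critical at $y^*$. Hence

$$D(x(t),y)\ge D(x(t),y^*)+c\|y-y^*\|^2\qquad(y\in\mathcal M\cap U). \tag{8}$$

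By the sign condition in (2), there is $c_0>0$ such that $D(x,y)\ge c_0$ for all $y\notin U$ and all $x$ near $y^*$. Fix $t$ so small that this applies near $x(t)$ and $D(x(t),y^*)<c_0/2$.

Statement 2) holds by continuity if $\sigma$ and the neighborhood $\mathcal X$ of $x(t)$ are small. Since $D_*\le D(x,y^*)$, statement 1) follows from (8) after shrinking $\mathcal X$ and choosing $\delta$ small. ■

We can now prove the first main result.

*Theorem 1:* Let $r\ge2$, let $\Omega$ satisfy (A) or (B), and let $d$ satisfy (2). There are a nonempty open set $\mathcal X$ of positive data and $c,\delta>0$ such that, for every $x\in\mathcal X$, every feasible pair with $D<D_*+\delta$ satisfies

$$(D-D_*)\,(WH)_{i_0j_0}\ge c. \tag{9}$$

In particular, (1) has no optimal solution, and $(WH)_{i_0j_0}\to\infty$ along every minimizing sequence.

*Proof:* By Lemma 2, the semialgebraic set $\mathcal B'=\{y\in\mathcal B:y>0,\ P(y)\ne0\}$ is nonempty. Its real Zariski closure $Z$ has the same dimension. The singular points of $Z$, and the points of $\mathcal B'$ in the closure of $Z\setminus\mathcal B'$, form sets of smaller dimension [15, Secs. 2.8 and 3.3]. Hence there are $y^*\in\mathcal B'$ and polynomials $\varphi_1,\dots,\varphi_s$ that vanish on $\mathcal B'$, have independent gradients at $y^*$, and have exactly $\mathcal B'$ as their common zero set near $y^*$. Near $y^*$ we thus have

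$$\operatorname{dist}(y,\mathcal B')\le K\sum_a|\varphi_a(y)|.$$

Changing the signs of $P$ and $Q$ if necessary, assume $P(y^*)>0$. By (7), $Q=0$ on $\mathcal B$, while $Q(y)=P(y)/Y_{i_0j_0}>0$ for feasible pairs with $y$ near $y^*$. Each $P\varphi_a$ vanishes at all positive points of $\mathcal B$. Lemma 3 therefore gives a constant $\kappa$ with

$$\operatorname{dist}(y,\mathcal B')\le K/Y_{i_0j_0}\le\kappa Q(y)$$

for these pairs.

Apply Lemma 4 with this $\kappa$ and a small $\sigma$. Let $x\in\mathcal X$, and let $y\in\mathcal M$ satisfy $D(x,y)<D_*+\delta$. A point $y'\in\mathcal B'$ nearest to $y$ lies within $2\sigma$ of $y^*$. Since $Q(y')=0$, integration along the segment from $y'$ to $y$ gives

$$D(x,y)-D(x,y')\ge tQ(y)-\frac{t}{2\kappa}\|y-y'\|\ge\frac t2Q(y).$$

As $y'\in\overline{\mathcal M}$, we have $D(x,y')\ge D_*$. Now (9) follows from (7). ■

Optimal solutions of the problem with lower bound $\epsilon$ form a minimizing sequence of (1) as $\epsilon\to0$. So do optimal solutions with a norm penalty whose weight tends to zero. On $\mathcal X$, the predicted value therefore diverges as either device is removed.

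## IV. Unboundedness of the Updates

Theorem 1 does not exclude that an algorithm stops at a nonoptimal point. We rule this out for nearly optimal starts under a stronger condition than (A).

**(C)** At least one entry is missing, every row has at least $r$ observed entries, and every set of at most $r+2$ columns is fully observed in at least $r$ rows.

Condition (C) holds for a single missing entry whenever $m,n>r$. By a union bound, it also holds with probability tending to one if $m=n\to\infty$ and entries are missing independently with any fixed probability in $(0,1)$.

Choose a row whose set $C$ of missing columns is maximal under inclusion. Let $R$ be the set of rows whose missing columns are exactly $C$. Every row outside $R$ then has an observed entry in $C$. We write $f\asymp g$ if $cg\le f\le Kg$.

*Lemma 5:* Assume (C) and (2). There are a polynomial $Q$, constants $t,\delta>0$ and a nonempty open set $\mathcal X$ of positive data with the following properties. If $x\in\mathcal X$ and $D<D_*+\delta$, then $y$ lies in a fixed compact subset of $(0,\infty)^\Omega$, $Q=Q(y)>0$, and some component $k$ satisfies

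$$W_{ik}H_{kj}\asymp Y_{ij}\asymp1/Q\qquad\text{on }R\times C, \tag{10}$$

$$\max_{i\notin R}W_{ik}\le KQ\max_{i\in R}W_{ik},\qquad\max_{j\notin C}H_{kj}\le KQ\max_{j\in C}H_{kj}, \tag{11}$$

$$\sum_{j\notin C}b_j-\sum_{i\in R}a_i=\sum_{i\notin R}a_i-\sum_{j\in C}b_j\ge\frac t2Q, \tag{12}$$

where $a_i=W_{ik}\,\partial D/\partial W_{ik}$ and $b_j=H_{kj}\,\partial D/\partial H_{kj}$.

*Proof:* Take $\bar y$ for the block $R\times C$, and consider feasible pairs with $y$ near $\bar y$. Fix $J\subset C^c$ of size $r$. For $j,j'\in C$, possibly equal, choose a set $I(j,j')$ of $r$ rows observed on $J\cup\{j,j'\}$. By (4) and (6), for all $i,i'\in R$,

$$Y_{ij}\asymp|\det Y_{I(j,j'),J}|^{-1}\asymp Y_{i'j'}.$$

Fix one of these sets $I$ and one of the corresponding identities (4). Put $Q=\pm\det Y_{IJ}$, using the sign of the right-hand side at $\bar y$. Then $Q(\bar y)=0$, $Q(y)>0$, and $Y_{ij}\asymp1/Q$ on $R\times C$.

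For $(i,j)\in R\times C$, choose $k=k(i,j)$ with $W_{ik}H_{kj}\ge Y_{ij}/r$. If $(i'',j)\in\Omega$ and $j''\notin C$, then

$$W_{i''k}H_{kj''}=\frac{(W_{i''k}H_{kj})(W_{ik}H_{kj''})}{W_{ik}H_{kj}}\le KQ, \tag{13}$$

because both factors in the numerator are at observed positions. If $k(i,j)\ne k(i',j')$, two components would be $O(Q)$ on $I(j,j')\times J$. This block of $Y$ would then be within $O(Q)$ of a matrix of rank at most $r-2$. That is impossible near $\bar y$, where the block has rank $r-1$. Hence one index $k$ serves all of $R\times C$, which proves (10).

Each row outside $R$ is observed in some column of $C$, and each column outside $C$ is observed in the rows of $R$. Dividing the bounded entry of component $k$ at such a position by (10) gives (11).

Define $e\in\mathbb R^\Omega$ by $e_{ij}=W_{ik}H_{kj}$ on $R^c\times C^c$ and $e_{ij}=0$ elsewhere. By (13), $\|e\|\le\kappa Q$ for a constant $\kappa$. Since $Y_{IJ}$ is the product of two square submatrices of $W$ and $H$, we have $Q(y+se)=(1+s)Q(y)$. Thus $\nabla Q\cdot e=Q$. Lemma 4 with $y^*=\bar y$ now gives $\nabla_yD\cdot e\ge tQ/2$. Both expressions in (12) equal $\nabla_yD\cdot e$, because $R\times C$ contains no observed position. ■

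*Theorem 2:* Let $r\ge2$, let $\Omega$ satisfy (C), and consider any of the eight updates (3). There are a nonempty open set $\mathcal X$ of positive data and $c,K,\delta>0$, independent of $\epsilon$, such that (1) has no optimal solution for $x\in\mathcal X$. Moreover, for every such $x$, every initial pair with $D<D_*+\delta$ and every $(i,j)\in R\times C$, the following hold.

1) If $\epsilon=0$, then $(WH)_{ij}\to\infty$.

2) If $\epsilon>0$, every limit point satisfies $c\,\epsilon^{-2/3}\le(WH)_{ij}\le K\epsilon^{-2}$.

3) If $\epsilon>0$ and $(i,j)$ is the only missing position, every limit point satisfies $(WH)_{ij}\ge c\,\epsilon^{-2}$, and has a component $k$ with $W_{ik}\asymp H_{kj}\asymp1/\epsilon$.

The positive pairs with $D<D_*+\delta$ form a nonempty open set, and each is an admissible start for all small $\epsilon$.

*Proof:* Take $\mathcal X$ and $\delta$ from Lemma 5. An optimal solution of (1) would have $a_i=b_j=0$ for all $i,j$, contrary to (12). Since the error never increases, Lemma 5 applies to all iterates and limit points, and Lemma 1 applies as well.

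1) By Lemma 1 and (12), $Q\to0$. The claim follows from (10).

2) The observed entries of $Y$ are bounded, so all variables are at most $K/\epsilon$. This gives the upper bound. At a limit point, stationarity gives

$$0\le a_i=\epsilon\frac{\partial D}{\partial W_{ik}}\le K\epsilon\max_jH_{kj},\qquad0\le b_j=\epsilon\frac{\partial D}{\partial H_{kj}}\le K\epsilon\max_iW_{ik}.$$

Multiplying the two inequalities in (12), and using (10) and (11), we obtain

$$Q^2\le K\epsilon^2\max_iW_{ik}\max_jH_{kj}\le K\epsilon^2/Q.$$

Hence $Q\le K\epsilon^{2/3}$.

3) Let the missing position be $(1,1)$, and consider a limit point. Put $G_{ij}=\partial_yd(X_{ij},Y_{ij})$ on $\Omega$, which is bounded, and put $\theta=\epsilon W_{1k}$. By (11),

$$\partial D/\partial H_{kj}=W_{1k}\bigl(G_{1j}+O(Q)\bigr)\qquad(j\ne1).$$

Stationarity gives $G_{1j}\ge-KQ$ and $b_j\le\theta(G_{1j}+KQ)$. By (12), some $j\ne1$ satisfies $G_{1j}\ge(c/\theta-K)Q$. For this $j$, choose $k'$ with $W_{1k'}H_{k'j}\ge Y_{1j}/r\ge c$. If $\theta$ is below a sufficiently small constant $\theta_0$, then

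$$W_{1k'}\frac{\partial D}{\partial W_{1k'}}=\sum_{j'\ne1}G_{1j'}W_{1k'}H_{k'j'}\ge cG_{1j}-KQ\ge Q>0.$$

Hence $W_{1k'}=\epsilon$ and $H_{k'j}\ge c/\epsilon$. Column $j$ is fully observed, so $W_{ik'}\le K\epsilon$ for all $i$. Using stationarity again,

$$Q\le\sum_iW_{ik'}\frac{\partial D}{\partial W_{ik'}}=\sum_{j'}H_{k'j'}\frac{\partial D}{\partial H_{k'j'}}=\epsilon\sum_{(i,j')\in\Omega}W_{ik'}G_{ij'}\le K\epsilon^2.$$

Thus either $Q\le K\epsilon^2$ or $W_{1k}\ge\theta_0/\epsilon$. By the transposed argument, either $Q\le K\epsilon^2$ or $H_{k1}\ge\theta_0/\epsilon$. In every case (10) gives $W_{1k}H_{k1}\ge c\,\epsilon^{-2}$. Both factors are at most $K/\epsilon$, so both are of order $1/\epsilon$. ■

## V. Entries Missing at Random

We finally show that nonexistence can be the typical outcome. In this section the error is Euclidean distance, $n$ and $r$ are fixed, and $m\to\infty$. The rows of $X$ are independent samples $z$ from a distribution $\nu$ with compact support in $(0,\infty)^n$. Each entry is missing with probability $\pi$, independently of everything else.

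We normalize the rows of $H$ to have sum one. A zero row may be replaced by any such row, after setting the corresponding column of $W$ to zero. The expected error for complete data is

$$\Phi(H)=\mathbb E\min_{w\ge0}\|z-wH\|^2.$$

Where $H$ has rank $r$, the optimal $w$ is unique and continuous in $(z,H)$, and $\partial\Phi/\partial H_{kj}=2\,\mathbb E[w_k(wH-z)_j]$.

We call $\nu$ nondegenerate if $\Phi$ has a unique normalized minimizer $H^*$ up to the order of its rows, $H^*$ has rank $r$, and $\partial\Phi/\partial H_{kj}>0$ at every zero entry of $H^*$. Let $J_k$ be the zero set of row $k$ of $H^*$. If it is nonempty, let $\mathcal K_k$ be the cone generated by the rows of $H^*$ restricted to $J_k$, and let $\mathcal S_k$ be the projection of the support of $\nu$ onto these coordinates.

*Theorem 3:* Let $\nu$ be nondegenerate. There is $\pi_0>0$ such that, for each $\pi\in(0,\pi_0)$, the following hold almost surely for all sufficiently large $m$.

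1) If $\mathcal S_k\not\subset\mathcal K_k$ for some $k$, then (1) has no optimal solution. This applies whenever $\nu$ has a density and some row of $H^*$ has at least $r$ zeros.

2) If $\mathcal S_k$ lies in the interior of $\mathcal K_k$ for every $k$ with $J_k\ne\emptyset$, then (1) has an optimal solution.

*Proof:* For given $H$, the optimal fit of a row is a projection onto a cone. Its observed entries and its error are therefore bounded by a constant. For complete rows the coefficients are bounded too, so their error is Lipschitz in $H$. The fraction of incomplete rows converges to a number at most $n\pi$. The uniform law of large numbers gives, almost surely,

$$\limsup_{m\to\infty}\ \sup_H\left|\frac1m\min_WD-\Phi(H)\right|\le K\pi.$$

Fix a small compact neighborhood $V$ of $H^*$ among normalized matrices. For small $\pi$ and large $m$, all sufficiently nearly optimal pairs have $H\in V$ after reordering. We choose $V$ so that on it $H$ has rank $r$, $H_{kj}\ge c$ for $j\notin J_k$, and $\partial\Phi/\partial H_{kj}\ge c$ for $j\in J_k$.

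1) Write $J=J_k$. No other row of $H^*$ vanishes on $J$. Otherwise a small multiple of it could be subtracted from row $k$, which would enlarge the cone of the rows and contradict uniqueness. Hence the distance from $z_J$ to the cone generated by the other $r-1$ rows, restricted to $J$, is continuous in $(z,H)$ for $H$ near $H^*$. If $V$ is small, there is a set of vectors $z$ of positive probability on which this distance is positive for all $H\in V$. Almost surely some row $i_0$ belongs to this set and is observed exactly on $J$.

Suppose that $(W,H)$ is optimal. Let $R$ be the set of rows with no observed entry outside $J$, and put

$$\Gamma_j=\sum_{i\notin R:\,(i,j)\in\Omega}W_{ik}(Y_{ij}-X_{ij})\qquad(j\in J).$$

By the uniform law of large numbers on $V$, the complete rows contribute at least $cm$. Every other row outside $R$ has an observed entry with $H_{kj'}\ge c$, so it has $W_{ik}\le K$. These rows contribute at least $-K\pi m$. Thus $\Gamma_j>0$ for small $\pi$.

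Multiply $H_{kj}$ by $s$ for $j\in J$, and divide $W_{ik}$ by $s$ for $i\in R$. The derivative of $D$ at $s=1$ is $2\sum_{j\in J}H_{kj}\Gamma_j$, and it must vanish. Hence $H_{kj}=0$ on $J$, and row $i_0$ has positive error.

Now set $W_{ik}=0$ for all $i\in R$, which does not change $D$. Then replace row $i_0$ of $W$ by $1/\tau$ times the $k$-th unit vector, and set $H_{kj}=\tau X_{i_0j}$ on $J$. Row $i_0$ is fitted exactly, and the error of the other rows changes by $O(\tau)$. For small $\tau$ this contradicts optimality.

The last assertion of 1) holds because $\mathcal K_k$ has dimension at most $r-1$.

2) An interior point of $\mathcal K_k$ is a strictly positive combination of its generators, and these span $\mathbb R^{J_k}$. Such a representation persists under small perturbations. By compactness, if $V$ is small, then for every $H\in V$ each row observed only within some $J_k$ is fitted exactly with bounded coefficients. Every other row has, for each $k$, an observed entry with $H_{kj}\ge c$, so its optimal coefficients are also bounded. Hence (1) has a bounded minimizing sequence, and any of its limit points is optimal. ■

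The hypotheses of case 1) can be met for every $r\ge2$. Let $N=\mathbf 1\mathbf 1^T-I_r$ and

$$W_0=\begin{pmatrix}I_r\\\mathbf 1^T\end{pmatrix},\quad H_0=(I_r\ \ I_r\ \ \mathbf 1),\quad G=\begin{pmatrix}N&N&0\\0&0&0\end{pmatrix}-\begin{pmatrix}\mathbf 1\\-1\end{pmatrix}(2\cdot\mathbf 1^T\ \ \ 3\cdot\mathbf 1^T\ \ {-5}).$$

Let $\nu$ be uniform on the rows of $W_0H_0-tG$, which is positive for small $t>0$. The matrices $GH_0^T$ and $W_0^TG$ are positive at the zeros of $W_0$ and $H_0$, respectively, and vanish elsewhere.

Any pair that fits at least as well as $(W_0,H_0)$ has $\Delta=WH-W_0H_0=O(t)$. The leading $r\times r$ block of $W_0H_0$ is $I_r$, so nonnegativity forces $W-W_0$ and $H-H_0$ to be $O(\|\Delta\|)$ after reordering and scaling. The excess error is therefore

$$\|\Delta\|^2+2t\langle G,\Delta\rangle\ge\|\Delta\|^2+2t\langle G,(W-W_0)(H-H_0)\rangle\ge(1-Kt)\|\Delta\|^2.$$

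Hence $\nu$ is nondegenerate, with $H^*=H_0/3$. On $J_k$, the $k$-th data row is $(t,\dots,t,2t,\dots,2t)$, which lies outside $\mathcal K_k$.

## VI. Conclusions

For $r\ge2$ and patterns satisfying (A) or (B), NMF with missing entries has no optimal solution on an open set of positive data. Under (C), on such a set and from nearly optimal starts, the eight unmodified updates produce divergent predictions. The modified updates remain bounded, but their predictions grow without bound as $\epsilon\to0$. For Euclidean distance, Theorem 3 shows that under its assumptions sparse basis vectors make nonexistence typical.

Two questions remain open. We do not know whether Theorem 1 holds for every pattern that generically determines some missing entry. With several missing entries, the exact order between $\epsilon^{-2/3}$ and $\epsilon^{-2}$ in Theorem 2 is also undetermined.
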